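\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\boldsymbol{\varDelta}}
\newcommand{\vep}{\varepsilon}
\newcommand{\lm}{\lambda}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hlm}{\widehat{\lambda}}
\newcommand{\hp}{\widehat{p}}

\newenvironment{pf}{\paragraph*{Proof{\rm.}}}{\hfill\mbox{$\Box$}\bigskip}

\begin{document}

\title{{\bf On Optimization of Probability by the Chernoff Bound: The Sharp Factor $e$ under Log-Concavity}}
\author{Claude}
\date{Autonomous unpublished manuscript}



\maketitle

\begin{abstract}

A standard way to make a failure probability small is to minimize its Chernoff bound. In this paper, we determine how good the resulting
decision is. Suppose that the decisions form a convex set, and that the safety margin is concave in the decision and has a log-concave
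distribution function. The bound may then exceed the probability by an arbitrarily large factor. We prove that every minimizer of the bound
nevertheless has a failure probability at most $e$ times the least possible. The constant is attained, and approximating the least probability
within any smaller constant factor is NP-hard, even for two-stage linear programs with independent uniform costs. Under a finite VC dimension,
we give a sample size for which the sampled bound achieves a factor $e + \vep$, or a prescribed absolute level. We also treat programs with several
individual chance constraints, the logistic loss and, at the price of a shift of the threshold, sums of arbitrary independent bounded variables.

\end{abstract}

\section{Performance Guarantee for Minimizers of the Chernoff Bound}

Let $\Theta \subseteq \R^m$ be a nonempty convex set of decisions, let $\D$ be a random vector, and let $Y(\theta, \D)$ be a real-valued safety
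margin with distribution function $F_\theta$. A basic problem of design under uncertainty is to minimize the failure probability
\[
p(\theta) = \Pr \{ Y(\theta, \D) \leq 0 \}, \qquad p^* = \inf_{\theta \in \Theta} p(\theta).
\]
This problem is not convex in general. Chen \cite[Section 3]{Chen} proposed to minimize instead the Chernoff bound
\[
C(\theta) = \inf_{\lm > 0} \mu(\lm, \theta), \qquad \mu(\lm, \theta) = \E [ e^{- \lm Y(\theta, \D)} ], \qquad C^* = \inf_{\theta \in \Theta} C(\theta),
\]
on the ground that $p \leq C$. That inequality does not tell whether some other decision is much safer than the one obtained. We study this
question under the assumptions that
\begin{eqnarray}
& & Y(\theta, \D) \; \text{is concave in $\theta$ for every value of $\D$}, \label{A1} \\
& & F_\theta \; \text{is log-concave for every $\theta \in \Theta$}. \label{A2}
\end{eqnarray}
By (\ref{A1}), minimizing $\mu$ is a convex program in the variables $(\lm, \lm \theta)$. By Pr\'ekopa's theorem \cite{Prekopa}, (\ref{A2})
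holds whenever $\D$ has a log-concave density and $Y$ is convex in $\D$. Examples are a linear constraint with log-concave coefficients, a
long-only portfolio of correlated lognormal assets, and the optimal profit of a second-stage linear program with log-concave prices. The
minimum of several margins need not satisfy (\ref{A2}), so joint chance constraints are not covered in general.

These assumptions do not make the bound accurate. If $Y = x - E$, where $E$ is standard exponential and $x \geq 1$, then $p = e^{-x}$ and
\begin{equation} \label{gap}
C = x e^{1 - x} = e \, p \ln \frac{1}{p}.
\end{equation}
Our main result is that this unbounded loss in the value does not pass to the decision.

\begin{theorem} \label{main}
Assume (\ref{A1}) and (\ref{A2}). Then every minimizer $\hth$ of $C$ over $\Theta$ satisfies
\[
p(\hth) \leq e \, p^*.
\]
More generally, for any $K \geq e$ and any $\hth \in \Theta$,
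\begin{equation} \label{impl}
C(\hth) \leq \frac{K}{e \ln K} \, C^* \qquad \text{implies} \qquad p(\hth) \leq K p^*.
\end{equation}
For every $K \geq e$ and $\alpha \in (0, 1)$, there is a problem satisfying (\ref{A1}) and (\ref{A2}) with a decision $\hth$ such that
$p(\hth) = \alpha$ and both inequalities in (\ref{impl}) are equalities.
\end{theorem}

See Section \ref{pmain} for a proof. The guarantee depends neither on the dimensions nor on the rarity of failure.

The Chernoff bound was used in stochastic programming by Pint\'er \cite{Pinter}, and it underlies the Bernstein approximation of Nemirovski and
Shapiro \cite{NS} and the entropic value-at-risk \cite{AJ}. The earlier justifications known to us compare the \emph{values} of $C$ and $p$. Large
deviation theory does so on the logarithmic scale; see \cite{BLYT} for its use in minimizing probabilities. For half-spaces and log-concave
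measures, Brazitikos and Chasapis \cite{BC} gave a nonasymptotic comparison. In view of (\ref{gap}), a uniform comparison of values cannot give a
factor of smaller order than $\ln (1/p^*)$. Our proof uses instead the convexity of $\Theta$: if a decision is more than $e$ times safer than
$\hth$, then a step toward it lowers the bound.

The situation is simpler for the bound $\inf_{\lm > 0} \E (1 - \lm Y)_+$, which corresponds to the conditional value-at-risk. That bound is itself
within a factor $e$ of $p$, by an inequality of Gr\"unbaum type; for half-spaces see Huang, Slomka and Werner \cite{HSW}. However, it generally
requires high-dimensional integration, whereas $\mu$ is a product of one-dimensional integrals when $Y$ is a sum of independent terms. Theorem
\ref{main} shows that the factor $e$ survives the passage to this more tractable bound.

The same phenomenon occurs for chance constraints. Let $Y_1, \ldots, Y_J$ be margins with failure probabilities $p_j$ and Chernoff bounds $C_j$.

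\begin{theorem} \label{chance}
Assume that each $Y_j$ satisfies (\ref{A1}) and (\ref{A2}). Let $\beta_1, \ldots, \beta_J \in (0,1)$, and let $\hth$ minimize a convex cost
$c : \Theta \to \R$ subject to $C_j(\theta) \leq \beta_j$ for all $j$. Then $c(\hth) \leq c(\theta)$ for every $\theta \in \Theta$ such that
$p_j(\theta) < p_j(\hth)/e$ for all $j$.
\end{theorem}

Thus a solution of the Bernstein approximation may be far safer than was requested, but it lies within a factor $e$ in risk of the true
efficient frontier of cost and risks. This holds for any number of constraints.

\section{A Computational Barrier at the Factor $e$}

In this section, we show that the constant $e$ belongs to the problem and not only to the Chernoff bound. By a \emph{linear instance} we mean a
nonempty polytope $\mathcal{P}$ of triples $(\theta, y_0, y)$, given by rational inequalities. The decision set $\Theta$ is the projection of
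$\mathcal{P}$ on the first component, $\D$ is uniformly distributed on a unit cube, and
\begin{equation} \label{lin}
Y(\theta, \D) = \max \{ y_0 - \langle y, \D \rangle : (\theta, y_0, y) \in \mathcal{P} \}.
\end{equation}
This is a two-stage linear program with independent uniform costs. The margin is concave in $\theta$ and convex in $\D$, so (\ref{A1}) and
(\ref{A2}) hold.

\begin{theorem} \label{hard}
For every fixed rational $\alpha \in (0, 1]$ and every sufficiently small fixed $\vep > 0$, it is NP-hard to distinguish linear instances with
$p^* \leq (1 + \vep) \alpha / e$ from linear instances with $p^* \geq (1 - \vep) \alpha$.
\end{theorem}

Hence, for a constant $K < e$, no polynomial-time algorithm computes a number in $[p^*, K p^*]$ unless $\mathrm{P} = \mathrm{NP}$. Since a
proposed decision can be tested by simulation, no randomized polynomial-time algorithm finds $\theta$ with $p(\theta) \leq K p^*$ unless
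$\mathrm{NP} \subseteq \mathrm{BPP}$. Solving chance-constrained programs exactly was known to be NP-hard; see, e.g., \cite{JX}. The point of
Theorem \ref{hard} is that its gap matches Theorem \ref{main}.

\section{Sample Size for Optimization of Probability}

When $\mu$ has no closed form, Chen \cite{Chen} replaces it by
\[
g(\lm, \theta) = \frac{1}{n} \sum_{i=1}^n e^{- \lm Y(\theta, \D_i)},
\]
where $\D_1, \ldots, \D_n$ are independent copies of $\D$. The sample size suggested there rests on the inequality $e^{-\lm Y} < 1$, which is
false precisely when failure occurs. The summands may even have infinite variance at the optimal $\lm$, as in the example (\ref{gap}) with
$x \geq 2$. We therefore do not try to make $g$ close to $\mu$. We apply a mixed criterion of absolute and relative errors, in the spirit of
\cite{Chen}, directly to the decision. The usual measurability conditions of empirical process theory are understood.

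\begin{theorem} \label{sample}
There is an absolute constant $A$ with the following property. Assume (\ref{A1}) and (\ref{A2}), and suppose that the sets
$\{ Y(\theta, \cdot) \leq t \}$, with $\theta \in \Theta$ and $t \in \R$, form a class of VC dimension at most $V$, where $V \geq 1$. Let
$\vep_a, \vep_r \in (0,1)$, and let $n \geq 3$ satisfy
\begin{equation} \label{size}
n \geq \frac{1}{\vep_a} \left ( \frac{A V \ln n}{\vep_r} \right )^{A / \vep_r^2}.
\end{equation}
Then, with probability at least $\frac{3}{4}$, every pair $(\hlm, \hth) \in (0, \infty) \times \Theta$ with
$g(\hlm, \hth) \leq \inf g + \frac{1}{n}$ satisfies
\[
p(\hth) \leq \vep_a \qquad \text{or} \qquad p(\hth) \leq (e + \vep_r) \, p^*.
\]
\end{theorem}

For fixed $\vep_r$, the sample size is polynomial in $V$ and, up to logarithmic factors, linear in $1/\vep_a$. The constant given by our proof is
too large for practical use. To obtain confidence $1 - \delta$, with $\vep_a$ and $\vep_r$ doubled, one repeats the procedure
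$\lceil \log_4 (2/\delta) \rceil$ times and compares the resulting decisions on fresh samples by \cite[Theorem 1]{Chen}.

Consider a linear instance with $s$ inequalities. By duality, $Y(\cdot, \D)$ is a minimum of at most $2^s$ affine functions, and counting the
faces of a hyperplane arrangement gives $V = O(ms)$. So, for fixed $\vep_a$ and $\vep_r$, the criterion of Theorem \ref{sample} is met by a convex
program of polynomial size. By Theorem \ref{hard} with $\alpha = 1$, the same criterion with a factor below $e$ cannot be met in randomized
polynomial time unless $\mathrm{NP} \subseteq \mathrm{BPP}$.

\section{Bounded Variables and Other Generating Functions}

Assumption (\ref{A2}) cannot simply be deleted from Theorem \ref{main}. Let $\Theta = [0,1]$ and $Y = \theta X$, where $X = -1/\vep$ with
probability $\vep$ and $X = 1$ otherwise. Then $C$ is constant, while $p(0) = 1$ and $p(1) = \vep$. For sums of independent bounded variables,
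however, it is enough to move the threshold by a multiple of the range of a single summand.

\begin{theorem} \label{bounded}
Assume (\ref{A1}). Suppose that, for each $\theta$, the margin $Y(\theta, \D)$ is a finite sum of independent random variables, each taking values
in an interval of length $r(\theta)$. If $\hth$ minimizes $C$ over $\Theta$, then for any $s > 1$ and $\theta \in \Theta$,
\[
\Pr \{ Y(\hth, \D) \leq - s \, r(\hth) \} \leq \left ( \frac{s}{s - 1} \right )^{s} \Pr \{ Y(\theta, \D) \leq r(\theta) \}.
\]
\end{theorem}

The factor is $4$ for $s = 2$ and decreases to $e$ as $s \to \infty$. It depends neither on the number of summands nor on their distributions.

Nemirovski and Shapiro \cite{NS} allow generating functions other than the exponential. The factor $e$ is shared by a large class of them, including
the logistic loss $\varphi(z) = \ln (1 + e^{-z})$.

\begin{theorem} \label{general}
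Assume (\ref{A1}) and (\ref{A2}). Let $\varphi : \R \to [0, \infty)$ be convex and twice differentiable, with $\varphi' < 0$, $\varphi''(0) > 0$
and $-\varphi'$ log-concave. If $(\hlm, \hth)$ minimizes $\E [ \varphi(\lm Y(\theta, \D)) ]$ over $(0, \infty) \times \Theta$, then
$p(\hth) \leq e \, p^*$.
\end{theorem}

Without an assumption on the distribution, no convex loss has a constant-factor guarantee of this kind \cite{BLSS}.

\section{Proof of Theorem \ref{main}} \label{pmain}

We work in a generality that also serves Theorem \ref{bounded}. For $r \geq 0$, call a distribution function $F$ \emph{$r$-log-concave} if there
is a log-concave function $H$ with
\begin{equation} \label{sandwich}
F(t) \leq H(t) \leq F(t + r) \qquad \forall t \in \R.
\end{equation}
Such an $F$ decays at least exponentially at $-\infty$. Letting $\lm \downarrow 0$, we see that $C(\theta) \leq 1$ if $F_\theta$ is
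$r$-log-concave. We write $\E[X; S]$ for the expectation of $X$ times the indicator of the event $S$.

\begin{lemma} \label{mix}
Assume (\ref{A1}). Let $F_\theta$ be $r$-log-concave and $F_\theta(r) < q < 1$. Then there is $\gamma > 0$ such that
$U = q \, e^{\gamma Y(\theta, \D)}$ satisfies $\Pr \{ U \leq u \} \leq u$ for all $u > 0$. Moreover, for any $\hth \in \Theta$, $\lm > 0$,
$a \geq 0$ and $b > 0$, there are $\lm' > 0$ and $\theta' \in \Theta$ such that, for every value of $\D$,
\begin{equation} \label{step}
\lm' Y(\theta', \D) \geq a \lm Y(\hth, \D) + b \ln \frac{U}{q}.
\end{equation}
\end{lemma}

\begin{pf}
Let $H$ be as in (\ref{sandwich}). By right continuity, $\limsup_{t \to 0} H(t) \leq F_\theta(r) < q$, and also $H(0) < q$. The closure of the
concave function $\ln H$ is the infimum of its affine majorants. Hence there is $\gamma$ with $F_\theta(t) \leq H(t) \leq q e^{\gamma t}$ for all
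$t$. Letting $t \to \infty$ shows that $\gamma > 0$, and taking $t = \gamma^{-1} \ln (u/q)$ gives the first assertion. The second follows from
(\ref{A1}) with $\lm' = a \lm + b \gamma$ and $\theta' = (a \lm \hth + b \gamma \theta)/\lm'$.
\end{pf}

\begin{lemma} \label{moment}
Let $U > 0$ satisfy $\Pr \{ U \leq u \} \leq \kappa u$ for all $u > 0$. Then, for any event $S$ and $b \in (0,1)$,
\[
\E [ U^{-b}; S ] \leq \frac{\kappa^b \, (\Pr S)^{1 - b}}{1 - b}.
\]
\end{lemma}

\begin{pf}
Since $U^{-b} = \int_U^\infty b u^{-b-1} du$, we have
\begin{equation} \label{layer}
\E [ U^{-b}; S ] \leq \int_0^\infty \min \left ( \Pr S, \; \Pr \{ U \leq u \} \right ) b u^{-b-1} du.
\end{equation}
Replace $\Pr \{ U \leq u \}$ by $\kappa u$ and integrate.
\end{pf}

The next inequality is standard. It underlies the comparison between the entropy and the maximum of a log-concave density; see \cite{BM}.

\begin{lemma} \label{power}
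If $h : \R \to [0, \infty)$ is log-concave, $h(t_0) > 0$ and $b \in (0,1)$, then
\[
h(t_0)^b \int h^{1 - b} \leq \frac{1}{1 - b} \int h.
\]
\end{lemma}

\begin{pf}
Integrate $h(t_0)^b h(t)^{1-b} \leq h(b t_0 + (1 - b) t)$ with respect to $t$.
\end{pf}

\begin{lemma} \label{key}
Assume (\ref{A1}). Let $F_\theta$ be $r$-log-concave and let $F_{\hth}$ be $\widehat{r}$-log-concave. Then, for any $b \in (0,1)$,
\[
F_{\hth} ( - \widehat{r} / b )^b \; C^* \leq \frac{1}{1 - b} \, F_\theta(r)^b \; C(\hth).
\]
\end{lemma}

\begin{pf}
We may assume that $F_\theta(r) < 1$ and $F_{\hth}(-\widehat{r}/b) > 0$. Take $q$ and $U$ as in Lemma \ref{mix}, and any $\lm > 0$ with
$\mu(\lm, \hth) < \infty$. The distribution function $F$ of $Z = \lm Y(\hth, \D)$ is $\lm \widehat{r}$-log-concave. Let $H$ be the corresponding
function in (\ref{sandwich}) and put $h(t) = H(t) e^{-t}$. Then $h$ is log-concave and
\begin{equation} \label{k1}
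\int h \leq \int F(t + \lm \widehat{r}) e^{-t} dt = e^{\lm \widehat{r}} \mu(\lm, \hth).
\end{equation}
By (\ref{step}) with $a = 1 - b$, Fubini's theorem and Lemma \ref{moment},
\begin{eqnarray}
C^* \leq q^b \, \E [ e^{-(1-b) Z} U^{-b} ] & = & q^b \int (1 - b) e^{-(1-b) t} \, \E [ U^{-b}; Z \leq t ] \, dt \nonumber \\
& \leq & q^b \int \left ( F(t) e^{-t} \right )^{1-b} dt \; \leq \; q^b \int h^{1-b}. \label{k2}
\end{eqnarray}
At $t_0 = - \lm \widehat{r}/b$ we have $h(t_0)^b \geq e^{\lm \widehat{r}} F_{\hth}(-\widehat{r}/b)^b$. Hence (\ref{k1}), (\ref{k2}) and Lemma
\ref{power} give
\[
F_{\hth}(-\widehat{r}/b)^b \; C^* \leq \frac{q^b}{1 - b} \, \mu(\lm, \hth).
\]
Take the infimum over $\lm$ and let $q \downarrow F_\theta(r)$.
\end{pf}

We now prove (\ref{impl}). Put $x = \ln K \geq 1$, so that the hypothesis reads $C(\hth) \leq x^{-1} e^{x-1} C^*$. If $C^* = 0$, then
$p(\hth) \leq C(\hth) = 0$. Otherwise, Lemma \ref{key} with $r = \widehat{r} = 0$ gives
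\[
p(\hth) \leq \left ( \frac{e^{x - 1}}{x (1 - b)} \right )^{1/b} p(\theta) \qquad \forall \theta \in \Theta, \quad \forall b \in (0,1).
\]
For $x > 1$, the choice $b = 1 - 1/x$ makes the factor equal to $e^x = K$. For $x = 1$, the factor tends to $e$ as $b \downarrow 0$.

It remains to show that equality occurs. Let $E$ be standard exponential, let $W$ be uniform on $[0,1]$ and independent of $E$, and put
\[
\Theta = [0,1], \qquad Y(\theta, \D) = \theta (x - E) + (W - \alpha)_+, \qquad \hth = 0.
\]
The margin is affine in $\theta$ and convex in the log-concave vector $\D = (E, W)$. We have
\[
\mu(\lm, \theta) = \E [ e^{-\lm \theta (x - E)} ] \; \E [ e^{-\lm (W - \alpha)_+} ].
\]
The first factor has minimum $x e^{1-x}$, attained at $\lm \theta = 1 - 1/x$. The second decreases to $\alpha$ as $\lm \to \infty$. Thus
$C(0) = \alpha$ and $C^* = \alpha x e^{1-x}$. Also $p(0) = \alpha$, while for $\theta > 0$ the probability
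$p(\theta) = \Pr \{ E \geq x + (W - \alpha)_+ / \theta \}$ decreases to $\alpha e^{-x}$ as $\theta \downarrow 0$. So $p^* = \alpha / K$, and
Theorem \ref{main} is proved.

\section{Proof of Theorem \ref{chance}}

First, a Chernoff bound is quasiconvex under (\ref{A1}). Indeed, let $\theta = w \theta_1 + (1 - w) \theta_2$ with $0 < w < 1$. Given
$\lm_1, \lm_2 > 0$, define $\lm$ by $1/\lm = w/\lm_1 + (1 - w)/\lm_2$. Then $\lm Y(\theta, \D)$ is at least a convex combination of
$\lm_1 Y(\theta_1, \D)$ and $\lm_2 Y(\theta_2, \D)$. Hence $\mu(\lm, \theta) \leq \max_i \mu(\lm_i, \theta_i)$, and so
$C(\theta) \leq \max_i C(\theta_i)$.

Now let $p_j(\theta) < p_j(\hth)/e$ for all $j$. Apply Theorem \ref{main} with the segment $[\hth, \theta]$ as the decision set. It shows that
$\hth$ minimizes no $C_j$ on this segment. So for each $j$ the segment contains a point $\theta_j \neq \hth$ with
$C_j(\theta_j) < C_j(\hth) \leq \beta_j$. By quasiconvexity, the one among these points nearest to $\hth$ satisfies all $J$ constraints. If
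$c(\theta) < c(\hth)$, that point would cost less than $\hth$ by the convexity of $c$, which is impossible.

\section{Proof of Theorem \ref{hard}}

We reduce from Label Cover. The following lemma is a consequence of the PCP theorem \cite{ALMSS} and the parallel repetition theorem \cite{Raz};
see \cite{Feige} for the regularity.

\begin{lemma} \label{LC}
For every $\eta \in (0,1)$ there are finite alphabets $\Sigma$ and $\Gamma$ for which the following problem is NP-hard. One is given a bipartite
graph with sides $\mathcal{A}$ and $\mathcal{B}$, all vertices of $\mathcal{B}$ having the same positive degree, and a map
$\chi_{uv} : \Sigma \to \Gamma$ for each edge $(u,v)$. A labeling $\sigma$ of $\mathcal{A}$ by $\Sigma$ and of $\mathcal{B}$ by $\Gamma$ satisfies
$(u,v)$ if $\chi_{uv}(\sigma_u) = \sigma_v$. One must distinguish the case that some labeling satisfies all edges from the case that none
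satisfies more than a fraction $\eta$ of them.
\end{lemma}

Put $M = |\Gamma|$ and $k = |\mathcal{B}|$. By adding unused symbols we may take for $M$ any large constant. By forming disjoint copies we may
assume that $k$ exceeds any given constant. Fix a small rational $\xi > 0$ and put $T = \ln (1/\xi)$. Choose, in this order, $\eta$, $M$, an
integer $R$ and a lower bound for $k$, so that $k > T$ and
\begin{equation} \label{omega}
\omega := \sqrt{T \eta} + \frac{\sqrt{MT} + T}{M - 1} + \frac{MT}{R} + \frac{M^2 T^2}{k} \leq \frac{\xi^2}{T}.
\end{equation}
We shall construct a second-stage cost that is no larger than a nearly standard exponential variable at a satisfying labeling. When all
labelings are poor, the cost will be at least about $1$ with high probability, whatever the decision.

\medskip

{\it Construction.} We use local distributions, as in the hierarchy of Sherali and Adams \cite{SA}. A decision $\theta$ consists of probability
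distributions $x_u$ on $\Sigma$ for $u \in \mathcal{A}$, $x_v$ on $\Gamma$ for $v \in \mathcal{B}$, and $x_S$ on $\Gamma^S$ for
$S \subseteq \mathcal{B}$ with $1 \leq |S| \leq R$. We require that $\chi_{uv}$ carry $x_u$ to $x_v$ for each edge, and that the one-dimensional
marginals of $x_S$ be the $x_v$, $v \in S$. These conditions define a polytope $\Theta$. If it is empty, then no labeling satisfies all edges, and
we output an instance with $Y \equiv 0$.

Call the elements of $\mathcal{B} \times \Gamma$ \emph{items}. Call a set of items \emph{admissible} if it has the form
$I = \{ (v, a_v) : v \in S \}$ with $|S| \leq R$. For such a set, put
\[
\nu(I) = x_S \{ \sigma : \sigma_v \neq a_v \; \text{for all} \; v \in S \}, \qquad \nu(\emptyset) = 1.
\]
This is an affine function of $\theta$. Let $\D$ have a coordinate $\varDelta_i$ for each item $i$, and one more coordinate $\varDelta_0$. Define
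\[
Q(\theta, \D) = \min_z \; k \sum_i z_i \varDelta_i,
\]
where $z$ ranges over the probability vectors on items such that $z(I) \leq 1 - \nu(I)$ for all admissible $I$. For any fixed $v$, the
distribution $x_v$ placed on $\{v\} \times \Gamma$ is such a vector. Hence $0 \leq Q \leq k$. Finally, let
\[
Y(\theta, \D) = 1 - 2 \xi - Q(\theta, \D) + \frac{k}{\xi \alpha} (\varDelta_0 - \alpha)_+ .
\]
Since $(\varDelta_0 - \alpha)_+ = \max_{0 \leq w \leq 1} w (\varDelta_0 - \alpha)$, this margin has the form (\ref{lin}). The instance has
polynomial size because the alphabets and $R$ are fixed. Failure requires $Q \geq 1 - 2\xi$ and $\varDelta_0 \leq (1 + \xi) \alpha$, and it occurs
whenever $Q \geq 1 - 2 \xi$ and $\varDelta_0 \leq \alpha$. Thus, with $p_0(\theta) = \Pr \{ Q(\theta, \D) \geq 1 - 2 \xi \}$,
\begin{equation} \label{p0}
\alpha \, p_0(\theta) \leq p(\theta) \leq (1 + \xi) \alpha \, p_0(\theta).
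\end{equation}

{\it The satisfiable case.} Let $\sigma$ satisfy all edges, and let $\theta$ consist of the corresponding point masses. For each $v$, the point
mass at $(v, \sigma_v)$ is a feasible $z$, since $\nu(I) = 0$ when $I$ contains that item. Therefore $Q \leq k \min_v \varDelta_{(v, \sigma_v)}$
and
\begin{equation} \label{yes}
p_0(\theta) \leq \left ( 1 - \frac{1 - 2 \xi}{k} \right )^k \leq e^{-1 + 2 \xi}.
\end{equation}

{\it The unsatisfiable case.} Let $\theta \in \Theta$ be arbitrary. Independent labels drawn from $x_u$ and $x_v$ satisfy the edge $(u,v)$ with
probability $\| x_v \|^2 = \sum_a x_v(a)^2$. By regularity,
\begin{equation} \label{spread}
\frac{1}{k} \sum_{v \in \mathcal{B}} \| x_v \|^2 \leq \eta.
\end{equation}
Let $I_t = \{ i : k \varDelta_i \leq t \}$. Put $\nu_t = \nu(I_t)$ if $I_t$ is admissible, and $\nu_t = 0$ otherwise. Every feasible $z$ satisfies
$k \sum_i z_i \varDelta_i = \int_0^\infty (1 - z(I_t)) dt$, so that
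\begin{equation} \label{Qlow}
Q \geq \int_0^T \nu_t \, dt.
\end{equation}

Fix $t \in (0, T]$. Each item belongs to $I_t$ independently with probability $t/k$. Hence $|I_t|$ has mean $Mt$ and variance at most $Mt$. By
Markov's inequality and a union bound, $I_t$ fails to be admissible with probability at most $MT/R + M^2 T^2/k$.

Condition on $I_t$ being admissible with a given vertex set $S$. The labels $a_v$, $v \in S$, are then independent and uniform on $\Gamma$. So
$\nu_t$ has conditional mean $(1 - 1/M)^{|S|}$. Deleting the requirement $\sigma_v \neq a_v$ from the definition of $\nu$ gives a quantity that
does not depend on $a_v$ and differs from $\nu_t$ by at most $x_v(a_v)$. By the Efron--Stein inequality, the conditional variance of $\nu_t$ is at
most $\sum_{v \in S} \| x_v \|^2 / M$. A given vertex occurs in $I_t$ with probability at most $Mt/k$. Hence (\ref{spread}) yields
\[
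\E \left [ \left ( \nu_t - (1 - 1/M)^{|I_t|} \right )^2 ; \; I_t \; \text{admissible} \right ] \leq T \eta.
\]
Also $(1 - 1/M)^j \geq e^{-j/(M-1)}$, so that
\[
\E \left ( e^{-t} - (1 - 1/M)^{|I_t|} \right )_+ \leq \E \left | \frac{|I_t|}{M - 1} - t \right | \leq \frac{\sqrt{MT} + T}{M - 1}.
\]
These three estimates give $\E ( e^{-t} - \nu_t )_+ \leq \omega$. Since $\int_0^T e^{-t} dt = 1 - \xi$, it follows from (\ref{Qlow}) and
(\ref{omega}) that $\E (1 - \xi - Q)_+ \leq T \omega \leq \xi^2$. Markov's inequality now gives $p_0(\theta) \geq 1 - \xi$.

In view of (\ref{p0}) and (\ref{yes}), we have $p^* \leq (1 + \xi) e^{2 \xi} \alpha / e$ in the first case and $p^* \geq (1 - \xi) \alpha$ in the
second. Taking $\xi$ small enough proves Theorem \ref{hard}.

\section{Proof of Theorem \ref{sample}}

We follow the proof of Lemma \ref{key} for the empirical measure $P_n$, with expectation $\E_n$. The difficulty is that a few extreme samples may
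carry much of $g$. We suppress them by reducing $\hlm$ slightly more than before. Put
\[
b = \frac{\vep_r}{40}, \quad K = e^{1 + 10 b}, \quad N_0 = 4 V \ln (2n + 1) + 4 \ln 64, \quad N = \frac{9 N_0}{b^4}, \quad \ell = \ln (4N).
\]
Then $K < e + \vep_r$. If $A$ is large enough, (\ref{size}) implies
\begin{equation} \label{Lbig}
\ln (n \vep_a) \geq 50 \, \ell / b^2.
\end{equation}
Let $\tau = \max \{ \vep_a, (e + \vep_r) p^* \}$, which we may assume to be less than $1$. Then $q = \tau / K$ exceeds $p^*$. Before sampling, fix
$\theta$ with $p(\theta) < q$, and let $U$ be given by Lemma \ref{mix}.

We use two known facts. The relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}, together with Sauer's lemma, show
that with probability at least $\frac{7}{8}$,
\begin{equation} \label{VC}
\left | \sqrt{P_n(S)} - \sqrt{\Pr S} \right | \leq \sqrt{N_0 / n} \qquad \text{for all sets $S$ of the class}.
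\end{equation}
Daniels' inequality \cite{Daniels} shows that with probability at least $\frac{7}{8}$,
\begin{equation} \label{Dan}
P_n \{ U \leq u \} \leq 8 u \qquad \forall u > 0.
\end{equation}
Assume both events. The sets $\{ U \leq u \}$ belong to the class. Using (\ref{Dan}) for $u \leq N_0/n$ and (\ref{VC}) for larger $u$, we get
\begin{equation} \label{fine}
P_n \{ U \leq u \} \leq u + 7 \sqrt{u N_0 / n} \qquad \forall u > 0.
\end{equation}

Suppose, for a contradiction, that $g(\hlm, \hth) \leq \inf g + 1/n$ and $\hp := p(\hth) > \tau$. Let $F$ and $F_n$ be the true and empirical
distribution functions of $Z = \hlm Y(\hth, \D)$, and put
\[
L = \ln (n \hp), \qquad f(t) = \frac{F(t) e^{-t}}{\hp}, \qquad f_n(t) = \frac{F_n(t) e^{-t}}{\hp}, \qquad B = \{ t : n F(t) \geq N \}.
\]
By (\ref{Lbig}), $L \geq 50 \ell / b^2$, and $B$ is a half-line containing $0$. The function $f$ is log-concave, $f(0) = 1$, and
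$\sigma := \int_B f$ lies in $[1, \infty)$. Let $c = b^2 / \sigma$ and $a = 1 - b - c$. By (\ref{step}), we have
$\inf g \leq q^b \E_n [ e^{-aZ} U^{-b} ]$. Also $g(\hlm, \hth) = \hp \int f_n$, $q < \hp / K$ and $a < 1 - b$. Fubini's theorem therefore gives
\begin{equation} \label{contra}
\int (G - f_n) \geq - e^{-L}, \qquad \text{where} \quad G(t) = (1 - b) K^{-b} \, \hp^{\, b - 1} e^{-at} \, \E_n [ U^{-b}; Z \leq t ].
\end{equation}
We estimate this integral separately on $B$ and on its complement.

\medskip

{\it The integral on $B$.} Put $\zeta = \sqrt{N_0/N} = b^2/3$. For $t \in B$, (\ref{VC}) gives
$(1 - \zeta)^2 F(t) \leq F_n(t) \leq x$, where $x = (1 + \zeta)^2 F(t) \geq N/n$. In particular, $\int_B f_n \geq (1 - b^2) \sigma$. By
(\ref{layer}) and (\ref{fine}),
\[
\E_n [ U^{-b}; Z \leq t ] \leq \frac{x^{1-b}}{1 - b} + \frac{7 b}{\frac{1}{2} - b} \sqrt{\frac{N_0}{n}} \; x^{\frac{1}{2} - b} \leq
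\frac{(1 + \zeta) x^{1-b}}{1 - b} \leq \frac{e^{b^2} F(t)^{1-b}}{1 - b}.
\]
Hence $G(t) \leq e^{b^2} K^{-b} e^{ct} f(t)^{1-b}$ on $B$.

Let $h = \min (f, 1)$ on $B$ and $h = 0$ elsewhere. This function is log-concave and $h(0) = 1$. If $t > 0$ and $h(t) = e^{-y}$, then
$\sigma \geq \int_0^t e^{-ys/t} ds \geq t/(1 + y)$. Consequently $e^{ct} \leq e^{b^2} h(t)^{-b^2}$, which also holds trivially for
$t \in B$ with $t \leq 0$. Put $b' = b + b^2$. Distinguishing the cases $f \geq 1$ and $f < 1$, we obtain
\[
e^{ct} f^{1-b} \leq e^{b^2} \left ( f - h + h^{1 - b'} \right ) \qquad \text{on $B$}.
\]
Lemma \ref{power} and the inequality $-\ln (1 - b') \leq b + 2 b^2$ now give
\[
\int_B G \leq \frac{e^{2 b^2} K^{-b} \sigma}{1 - b'} \leq e^{-6 b^2} \sigma \leq (1 - 5 b^2) \sigma.
\]
Therefore
\begin{equation} \label{bulk}
\int_B (G - f_n) \leq - 4 b^2 \sigma.
\end{equation}

{\it The integral off $B$.} Where $f_n$ vanishes, so does $G$. At any other $t \notin B$, (\ref{VC}) gives $1 \leq n F_n(t) \leq 4N$, that is,
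\begin{equation} \label{window}
e^{-t - L} \leq f_n(t) \leq e^{\ell - t - L}.
\end{equation}
Put $\beta = b + c \leq 2b$ and define $\rho > 0$ by $\rho^\beta = 8^b e^{-c (L - \ell)}$. By (\ref{Dan}), Lemma \ref{moment} and
(\ref{window}),
\[
G \leq 8^b e^{ct} f_n^{1-b} \leq f_n \, (\rho / f_n)^\beta.
\]
So $G \leq f_n$ unless $f_n < \rho$. Since $z^\beta - 1 \leq 2 \beta \sqrt{z}$ for $z \geq 1$, we have $G - f_n \leq 4 b \sqrt{\rho f_n}$ where
$0 < f_n < \rho$. By (\ref{window}), such points satisfy $t \geq t_1 := - L - \ln \rho$ and
$f_n(t) \leq \rho \min (1, e^{\ell - (t - t_1)})$. Hence the integral of $G - f_n$ off $B$ is at most $4 b \rho (\ell + 2)$. From
$e^{-y} \leq 1/(ey)$ we get
\[
\rho \leq 8 \exp \left ( - \frac{b (L - \ell)}{2 \sigma} \right ) \leq \frac{6 \sigma}{b (L - \ell)}.
\]
Since $\ell \geq 2$ and $L \geq 50 \ell / b^2$, it follows that
\begin{equation} \label{tail}
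\int_{\R \setminus B} (G - f_n) \leq \frac{24 (\ell + 2)}{L - \ell} \, \sigma \leq b^2 \sigma.
\end{equation}

Adding (\ref{bulk}) and (\ref{tail}) gives $\int (G - f_n) \leq - 3 b^2 < - e^{-L}$. This contradicts (\ref{contra}) and proves Theorem
\ref{sample}.

\section{Proof of Theorem \ref{bounded}}

Log-concave majorants of tails were used by Bentkus \cite{Bentkus}. The exchange of paths below is the classical device associated with Karlin and
McGregor \cite{KM}.

\begin{lemma} \label{shift}
Let $S = X_1 + \cdots + X_d$, where the $X_i$ are independent and each takes values in an interval of length $r$. Then the distribution function
$F$ of $S$ is $r$-log-concave.
\end{lemma}

\begin{pf}
We first show that
\begin{equation} \label{swap}
F(u) F(v) \leq F(t + r) \, F(u + v - t) \qquad \text{for} \quad u < t < v.
\end{equation}
Let $(X_i')$ be an independent copy of $(X_i)$, with sum $S'$. Let $\tau$ be the first $j$ at which $D_j = \sum_{i \leq j} (X_i' - X_i)$ is at
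least $t - u$. If $\tau$ exists, exchange $X_i$ and $X_i'$ for all $i > \tau$; otherwise change nothing. Since $\tau$ is a stopping time, the joint
distribution is preserved.

Suppose that $S \leq u$ and $S' \leq v$. If $\tau$ exists, then $t - u \leq D_\tau \leq t - u + r$, and the new sums are
$S' - D_\tau \leq u + v - t$ and $S + D_\tau \leq t + r$. Otherwise they are $S \leq u + v - t$ and $S' < S + t - u \leq t$. This proves
(\ref{swap}).

Let $H$ be the least log-concave majorant of $F$, and let $s_0, s_1$ be the endpoints of the support of $S$. We must show that
$H(t) \leq F(t + r)$, and we may assume that $H(t) > F(t)$. Then $s_0 < t < s_1$, and $H(t)$ is the supremum of $F(u)^w F(v)^{1-w}$ over
$s_0 \leq u \leq t \leq v \leq s_1$ and $w \in [0,1]$ with $t = w u + (1 - w) v$. Since $F$ is upper semicontinuous, the supremum is attained,
necessarily with $u < t < v$ and $F(u) > 0$. Let $\ell$ be an affine function supporting $\ln H$ at $t$. Then $\ln F \leq \ell$, with equality at
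$u$ and $v$. Hence
\[
F(u) F(v) = e^{\ell(t) + \ell(u + v - t)} \geq H(t) \, F(u + v - t).
\]
As $F(u + v - t) \geq F(u) > 0$, comparison with (\ref{swap}) gives $H(t) \leq F(t + r)$.
\end{pf}

If $C^* = 0$, then $p(\hth) = 0$ and Theorem \ref{bounded} is trivial. Otherwise it follows from Lemma \ref{shift} and Lemma \ref{key} with
$b = 1/s$.

\section{Proof of Theorem \ref{general}}

Put $w = - \varphi'$. Rescaling the argument of $\varphi$ only rescales $\lm$, so we may assume that $w'(0) = - w(0)$. Then the log-concave
function $\chi(z) = e^z w(z)$ is maximal at $0$. In particular, $\varphi(z) \leq \varphi(0) + w(0) e^{-z}$.

Let $\hp = p(\hth)$, and let $F$ be the distribution function of $Z = \hlm Y(\hth, \D)$. Suppose that $p(\theta) < q < \hp/e$ for some $\theta$
and $q$, and take $U$ from Lemma \ref{mix}. After enlarging the probability space, there is a variable $W \leq U$ which is uniform on $(0,1)$. For
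$\beta \in (0,1)$ put $X = \beta \ln (W/q)$, so that $\E \varphi(X) < \infty$. By (\ref{step}), the monotonicity of $\varphi$ and the optimality of
$(\hlm, \hth)$,
\[
\E \varphi(Z) \leq \E \varphi( (1 - s) Z + s X ) \qquad \text{for} \quad 0 < s \leq 1.
\]
As $s \downarrow 0$, the quotients $[ \varphi((1 - s) Z + s X) - \varphi(Z) ]/s$ decrease from the integrable variable $\varphi(X) - \varphi(Z)$ to
$w(Z)(Z - X)$. So this limit is integrable and has nonnegative mean. Using two values of $\beta$, we see that $w(Z) Z$ and $w(Z) \ln (W/q)$ are
integrable. So is $w(Z)$, because $w(z) \leq w(-1) + |z| w(z)$. Letting $\beta \uparrow 1$ and using $q < \hp / e$, we obtain
\begin{equation} \label{neg}
\E \left [ w(Z) \left ( 1 + \ln (W / \hp) - Z \right ) \right ] < 0.
\end{equation}

We shall show that this expectation is nonnegative. For $s < \ln (1/\hp)$, and for $s = 0$, let
\[
\psi(s) = \inf \{ t : F(t) \geq \hp \, e^s \}, \qquad h(s) = e^{s - \psi(s)}.
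\]
By (\ref{A2}), $\psi$ is convex, continuous and nondecreasing. It is nonpositive for $s \leq 0$ and positive for $s > 0$. The variable $Z$ has the
same distribution as $\psi(\ln (W/\hp))$. Since $w$ is nonincreasing, the Hardy--Littlewood rearrangement inequality shows that the left side of
(\ref{neg}) is at least
\begin{equation} \label{rearr}
\hp \int w(\psi(s)) e^s (1 + s - \psi(s)) \, ds = \hp \int \chi(\psi(s)) \, h(s) (1 + \ln h(s)) \, ds.
\end{equation}
These integrals converge absolutely: $w(Z) Z$ is integrable, and $w(\psi(s)) e^s$ is log-concave and integrable, so it has a first moment.

Since $\ln h$ is concave and $\ln h(0) \geq 0$, we have $s (\ln h)'(s) \leq \ln h(s)$ almost everywhere. Equivalently,
$(s h)' \leq h (1 + \ln h)$. Hence, for $u \leq 0 \leq v$ in the domain of $\psi$,
\[
\int_u^v h (1 + \ln h) \geq v h(v) - u h(u) \geq 0.
\]
The function $\chi \circ \psi$ is nondecreasing for $s \leq 0$ and nonincreasing for $s \geq 0$. Its restriction to a compact interval containing
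$0$ is therefore a nonnegative mixture of indicators of such intervals $[u,v]$. Exhausting the domain by compact intervals, we conclude that
(\ref{rearr}) is nonnegative. This contradicts (\ref{neg}) and proves Theorem \ref{general}.

\end{document}
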